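# Rate-Optimal Recovery of Tree Structures over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of recovering a forest-structured graphical model on $d$ variables with $k$ levels each, without any positivity, balance or smoothness assumption. If every edge has strength at least $\varepsilon$ in total variation and the error probability is $\delta$, the necessary and sufficient sample size is of order
$$k^{4/3}L^{1/3}\varepsilon^{-4/3}+kL^{1/2}\varepsilon^{-2}+L\varepsilon^{-2},\qquad L=\log(d/\delta).$$
Recovering the graph is therefore polynomially easier than testing conditional independence, which takes order $k^{7/4}$ observations, and polynomially harder than testing independence, which takes order $k$. The optimal estimator runs in polynomial time. It compares two predictors of a variable by scanning entropy-like scores over nested subsamples. The same rate holds for the skeleton of a poly-forest, while orienting its edges is strictly harder.

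**Keywords:** Chow–Liu algorithm, conditional independence, graphical model, large alphabet, minimax sample complexity, structure learning.

**AMS 2020 Subject Classification:** Primary: 62H22; Secondary: 68Q32, 62C20.

## 1 Introduction

Tree-structured graphical models describe dependence among many variables in classification, gene network reconstruction and density estimation (see, e.g., Margolin et al., 2006; Liu et al., 2011). The variables often have many levels, as with words, codons or finely quantized measurements, and the graph is often of more interest than the probability tables. The standard estimator, due to Chow and Liu (1968), is the maximum spanning tree for the empirical mutual information. Its behavior is well understood when the alphabet is small (see, e.g., Tan et al., 2011; Bresler and Karzand, 2020).

The correct dependence on the alphabet size $k$ has remained open. Bhattacharyya et al. (2021) analyzed the Chow–Liu algorithm on general alphabets, for the related goal of finding a tree that is close in Kullback–Leibler divergence, and obtained a bound cubic in $k$. Jiao et al. (2015) replaced the empirical mutual information by a minimax estimator, which needs order $k^2/\log k$ observations.

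Another route uses tests of conditional independence (Canonne et al., 2018; Seyfried, Sen and Tomamichel, 2025). Gao, Wang and Aragam (2025) showed that poly-forests can be learned with $\log d$ times the sample size of one such test. They also gave conditions, satisfied by binary and Gaussian models, under which this is optimal. For large alphabets this route costs order $k^{7/4}\log d$. We ask whether finding a tree is really as hard as testing conditional independence, and we answer by finding the optimal sample size in all parameters.

### 1.1 Recovery of a Forest

We observe $n$ independent copies of $(X_1,\ldots,X_d)\sim p$, with values in $[k]^d$. The law $p$ is *Markov* to a forest $F$ if it factorizes as $\prod_a p(x_a\mid x_{\mathrm{pa}(a)})$ once each component of $F$ is rooted. Conditional dependence is measured by
$$\tau(X;Z\mid Y)=\sum_y p(y)\sum_{x,z}\big|p(x,z\mid y)-p(x\mid y)p(z\mid y)\big| .$$
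Let $X_0$ be a constant, so that conditioning on $X_0$ means not conditioning. The *strength* of an edge $\{a,b\}$ is
$$\min_{c\in\{0,1,\ldots,d\}\setminus\{a,b\}}\tau(X_a;X_b\mid X_c).$$

Let $\mathcal F(d,k,\varepsilon)$ be the set of pairs $(p,F)$ such that $p$ is Markov to $F$ and all edges have strength at least $\varepsilon$. This is the strong tree-faithfulness condition of Wang et al. (2024) and Gao, Wang and Aragam (2025), with the measure that the latter use for discrete variables. The degrees of $F$ are unrestricted, and probabilities may be arbitrarily small or zero.

Write $n^*$ for the smallest $n$ at which some estimator satisfies $\mathbb P(\hat F\ne F)\le\delta$ throughout $\mathcal F(d,k,\varepsilon)$. We assume $d\ge3$, $k\ge2$, $0<\varepsilon\le1$ and $0<\delta\le1/10$, and we put $L=\log(d/\delta)$. All constants, including those hidden in $\lesssim$ and $\asymp$, are universal. The value of $C$ may change between occurrences.

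### 1.2 Summary of Results

Define
$$\phi(k,\varepsilon,L)=\frac{k^{4/3}L^{1/3}}{\varepsilon^{4/3}}+\frac{kL^{1/2}}{\varepsilon^2}+\frac{L}{\varepsilon^2}.$$
We prove that $n^*\asymp\phi(k,\varepsilon,L)$ for all $\varepsilon$ below a universal constant. Equivalently,
$$
n^*\asymp\begin{cases}
k^{4/3}L^{1/3}\varepsilon^{-4/3}&\text{if } L\le k^2\varepsilon^4,\\
kL^{1/2}\varepsilon^{-2}&\text{if } k^2\varepsilon^4<L\le k^2,\\
L\varepsilon^{-2}&\text{if } L>k^2.
\end{cases}
$$
The number of variables thus enters through the cube root, the square root or the first power of its logarithm. An alphabet of size at most $(\log d)^{1/2}$ costs no more than a binary one.

The best earlier upper bound known to us combines the reduction of Gao, Wang and Aragam (2025) with the test of Canonne et al. (2018). It is of order
$$L\left(k^{7/4}\varepsilon^{-1}+k^{5/3}\varepsilon^{-4/3}+k^{3/2}\varepsilon^{-2}\right).$$
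Our bound is smaller by a factor of order at least $k^{1/3}$ for all values of the parameters. A better test would not close this gap, because Canonne et al. (2018) also proved that $k^{7/4}$ is necessary for testing. For fixed $d$, $\delta$ and small fixed $\varepsilon$, the related tasks compare as follows.

| Task | Sample size | Source |
|---|---|---|
| Testing independence | $k$ | Diakonikolas and Kane (2016) |
| **Recovering a forest** | $k^{4/3}$ | **this paper** |
| Testing conditional independence | $k^{7/4}$ | Canonne et al. (2018) |
| Estimating mutual information | $k^2/\log k$ | Jiao et al. (2015) |

The function $\phi$ is also the sample complexity of testing whether two distributions on $k^2$ points are equal, with error probability $\delta/d$ (Diakonikolas et al., 2021). Our lower bound embeds the hard instances for that problem in a three-node chain. The main work is the upper bound, which shows that no forest is harder than these instances.

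Section 2 constructs a procedure for comparing two predictors. Section 3 applies it to Markov forests and gives the matching lower bound, and Section 4 treats poly-forests. Section 5 discusses the scope of the results. Proofs are in Section 6 and the Appendix.

## 2 Comparison of Two Predictors

Let $(X^i,Y^i,Z^i)$, $i\le n$, be independent copies of $(X,Y,Z)\in[k]^3$. If $X\perp Y\mid Z$, then $Z$ predicts $X$ at least as well as $Y$ does. We want to detect that it predicts strictly better, at sample sizes too small to estimate either conditional entropy.

We replace entropy by a convex polynomial that has an unbiased estimator. For integers $2\le m\le r$, let
$$
f_m(u)=\sum_{j=2}^m\frac{(1-u)^j}{j(j-1)},\qquad 
g_{m,r}(N)=r\sum_{j=2}^m\frac{(r-N)_j}{j(j-1)\,(r)_j},
$$
where $(r)_j=r(r-1)\cdots(r-j+1)$. The function $f_m$ is a truncation of the series for $u\log u+1-u$. It is roughly quadratic for $u\ll1/m$ and has the curvature of $u\log u$ for $u\gg1/m$. Unbiased estimation of such truncated series was used for entropy estimation by Zhang (2012).

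This estimator needs at least $m$ observations at each value of the predictor. Moreover, the two predictors must be scored on the same observations for their errors to cancel. We therefore define the *$m$-core* as the largest set of observations in which every value of $Y$ that occurs, and every value of $Z$ that occurs, does so at least $m$ times. This is the core, in the sense of Seidman (1983), of the bipartite multigraph with edges $(Y^i,Z^i)$.

The core is found by repeatedly deleting all observations of a value that occurs fewer than $m$ times. Each of the $2k$ values is deleted at most once, so
$$\text{at most }2km\text{ observations lie outside the }m\text{-core}.\tag{1}$$
The cores grow as $m$ decreases, and they do not depend on the $X^i$.

Within the $m$-core, let $r_z$ count the observations with $Z^i=z$, and let $N_{xz}$ count those that also have $X^i=x$. Define $r'_y$ and $N'_{xy}$ in the same way for $Y$. The difference of scores is
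$$
T_m=\sum_{z:\,r_z>0}\ \sum_{x\in[k]}g_{m,r_z}(N_{xz})-\sum_{y:\,r'_y>0}\ \sum_{x\in[k]}g_{m,r'_y}(N'_{xy}).
$$
Exchanging $Y$ and $Z$ changes the sign of $T_m$.

A large $m$ makes the score sensitive, but it may discard the observations that carry the signal. We therefore scan over $m$. Given a confidence parameter $\ell\ge1$, let $m_*=\lceil2\sqrt\ell\,\rceil$, and let $J\ge0$ be the smallest integer with $2^Jkm_*\ge n$. For $t=0,\ldots,J$, set
$$
m_t=2^{J-t}m_*,\qquad \vartheta_t=C_0\Big(\sqrt{k\min(k,m_t)(\ell+t)}+\ell+t\Big),
$$
where $C_0$ is the universal constant in Lemma 3 below. We say that *$Z$ beats $Y$* as a predictor of $X$ if $T_{m_t}>\vartheta_t$ for some $t$.

**Theorem 1.** *There is a constant $\overline C$ with the following property. If $X\perp Y\mid Z$, then with probability at least $1-9e^{-\ell}$:*

1. *$Y$ does not beat $Z$;*
2. *$Z$ beats $Y$, provided that $\tau(X;Z\mid Y)\ge\varepsilon$ and $n\ge\overline C\,\phi(k,\varepsilon,\ell)$.*

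The procedure does not use $\varepsilon$, and the first conclusion holds at every sample size.

## 3 Markov Forests

We first state the lower bound.

**Theorem 2.** *There are constants $\underline c,\varepsilon_0>0$ such that $n^*\ge\underline c\,\phi(k,\varepsilon,L)$ whenever $\varepsilon\le\varepsilon_0$.*

The proof masks informative rare cells by uninformative frequent ones, a construction from closeness testing (Batu et al., 2013; Diakonikolas and Kane, 2016; Diakonikolas et al., 2021). It also hides a random-sign perturbation at an unknown location. That device, and scan thresholds of the form $\sqrt{\nu L}+L$ for $\nu$ degrees of freedom, appear in the work of Cai and Yuan (2014) on Gaussian sequences.

To attain the bound, run all comparisons with $\ell=3L$. Write $b\succ_a c$ if $X_b$ beats $X_c$ as a predictor of $X_a$. Let $\hat F$ consist of the pairs $\{a,b\}$ such that
$$b\succ_a c\quad\text{or}\quad a\succ_b c\qquad\text{for every }c\in\{0,1,\ldots,d\}\setminus\{a,b\}.$$
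Pruning edges by the data processing inequality is a familiar idea (Margolin et al., 2006). Here it is applied to comparisons made separately for each triple, without a common edge weight. The estimator uses $O(d^3kn\log n)$ arithmetic operations.

**Theorem 3.** *Let $p$ be Markov to a forest $F$. With probability at least $1-\delta$, every edge of $\hat F$ belongs to $F$ and, if $n\ge3\overline C\,\phi(k,\varepsilon,L)$, every edge of $F$ of strength at least $\varepsilon$ belongs to $\hat F$.*

Theorems 2 and 3 give $n^*\asymp\phi(k,\varepsilon,L)$ for $\varepsilon\le\varepsilon_0$. Theorem 3 also applies when some edges are weak. Those edges may be missed, but they cause no false edges and do not interfere with recovery of the strong ones.

## 4 Poly-forests

A poly-forest is a directed graph whose skeleton is a forest, so a node may have several parents (Rebane and Pearl, 1987). The Markov property and the strength of an edge are defined as before. The previous rule needs a modification, because conditioning on a common child can make its parents dependent.

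Say that $a$ *discards* $b$ if some $c\in[d]\setminus\{a,b\}$ satisfies
$$c\succ_a0,\qquad b\not\succ_a c,\qquad a\not\succ_b c.$$
Let $\tilde F$ consist of the pairs $\{a,b\}$ such that $b\succ_a0$, $a\succ_b0$, and at least one of the two nodes does not discard the other.

**Theorem 4.** *Let $p$ be Markov to a poly-forest whose edges all have strength at least $\varepsilon$. If $n\ge3\overline C\,\phi(k,\varepsilon,L)$, then $\tilde F$ equals the skeleton with probability at least $1-\delta$.*

This is optimal by Theorem 2, since rooted forests are poly-forests.

To recover the Markov equivalence class, one must also find the v-structures $a\to c\leftarrow b$. For this task, strong tree-faithfulness additionally requires $\tau(X_a;X_b\mid X_c)\ge\varepsilon$ at every v-structure.

**Theorem 5.** *Let $\varepsilon\le\varepsilon_0$. Under both strength conditions, any estimator that recovers the skeleton and the v-structures of every poly-forest with probability at least $1-\delta$ needs $n\gtrsim k^{3/2}L^{1/2}\varepsilon^{-2}$.*

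For fixed $d$, $\delta$ and $\varepsilon$, orientation is therefore polynomially harder in $k$ than recovery of the skeleton.

## 5 Discussions

The comparison in Section 2 escapes the lower bound for conditional independence testing because it is used under a promise. It has to be correct only when $X\perp Y\mid Z$ or $X\perp Z\mid Y$. Under that promise, two tables of size $k^2$ suffice once the subsample has been chosen.

The Chow–Liu algorithm does not attain the optimal rate. Let $k$ be even and let $Z$ be a fair bit. Let $X$ and $Y$ each consist of a copy of $Z$, flipped independently with probability $1/4$, together with an independent uniform element of $[k/2]$. The chain $X-Z-Y$ has edges of constant strength.

In this example the empirical entropies of $X$ and $Y$ each fall short of $\log k$ by at most $k/n$ in expectation, and their joint empirical entropy is at most $\log n$. For $100k\le n\le k^2/3$, Markov's inequality then gives $\hat I(X;Y)\ge\log3-0.2>\log 2$ with probability at least $0.9$. The other two edge weights are at most $\log2$, so the algorithm selects the false edge.

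Our results assume that the model is exactly a forest or poly-forest, and they measure strength in total variation. The optimal rate may differ when strength is measured by conditional mutual information. For orientation we have given only a lower bound.

## 6 Proofs

Besides the Chernoff and McDiarmid inequalities, we use two published results.

**(A)** (Hoeffding, 1956, Theorem 3.) If $N$ is a sum of $r$ independent Bernoulli variables with $\mathbb EN=ru$, and $g$ is convex on $\{0,\ldots,r\}$, then $\mathbb Eg(N)\le\mathbb Eg(\mathrm{Bin}(r,u))$.

**(B)** (Dubhashi and Ranjan, 1998.) If balls are placed in bins independently, possibly with different distributions, then the bin counts $N_j$ are negatively associated. In particular, $\mathbb E\prod_j\varphi_j(N_j)\le\prod_j\mathbb E\varphi_j(N_j)$ for nonnegative functions $\varphi_j$ that are all nondecreasing or all nonincreasing.

### 6.1 Comparing two predictors

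Fix $m$, and abbreviate $f=f_m$ and $g=g_{m,r}$. Write $\Delta g(j)=g(j+1)-g(j)$.

**Lemma 1.** *For $u\in[0,1]$ and $0\le j\le r-2$,*
$$\frac1{u+2/m}\le f''(u)\le\frac1u,\qquad 0\le\Delta^2g(j)\le\min\Big\{\frac1{j+1},\frac mr\Big\},\tag{2}$$
$$\mathbb Eg(\mathrm{Bin}(r,u))=rf(u),\qquad \mathbb E\Delta g(\mathrm{Bin}(r-1,u))=f'(u).\tag{3}$$

*Proof.* We have $f''(u)=\sum_{l=0}^{m-2}(1-u)^l=\{1-(1-u)^{m-1}\}/u$. The bounds on $f''$ follow from $0\le(1-u)^{m-1}\le1/\{1+(m-1)u\}$.

Differencing the falling factorials twice gives
$$\Delta^2g(j)=\frac1{r-1}\sum_{l=0}^{m-2}\frac{(r-2-j)_l}{(r-2)_l}.$$
The $l$th summand is the probability that $l$ draws without replacement from $r-2$ balls miss $j$ marked ones. It lies in $[0,1]$, so $0\le\Delta^2g(j)\le(m-1)/(r-1)\le m/r$. The sum over all $0\le l\le r-2$ equals $(r-1)/(j+1)$. This is immediate for $j=0$, and otherwise it is the expected position of the first marked ball. This proves (2).

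The first identity in (3) follows from the binomial factorial moments. The second follows by differentiating the first in $u$. ∎

The next lemma controls the score of one cell after its linear part is removed. It is proved in the Appendix.

**Lemma 2.** *There is a constant $c_1>0$ with the following property. Let $N$ be a sum of $r\ge m$ independent Bernoulli variables with $\mathbb EN=ru$. On $\{0,\ldots,r\}$, the function $\rho(j)=g(j)-f'(u)j$ equals a constant plus $\rho_1-\rho_2$, where $\rho_1,\rho_2$ are nondecreasing and*
$$\log\mathbb E\exp\{t(\rho_a(N)-\mathbb E\rho_a(N))\}\le Ct^2\min(1,mu),\qquad |t|\le c_1,\quad a=1,2.$$

#### 6.1.1 A single core

Assume $X\perp Y\mid Z$, and condition on the design $(Y^i,Z^i)_{i\le n}$. The cores are then fixed, and the $X^i$ are independent with laws $q_i=p(\cdot\mid Z=Z^i)$. For $i$ in the $m$-core, let $\bar q_i$ be the average of $q_{i'}$ over those $i'$ in the core with $Y^{i'}=Y^i$. Put
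$$\Gamma_m=\sum_{i\in m\text{-core}}\|q_i-\bar q_i\|_1^2 .$$

**Lemma 3.** *There is a constant $C_0$ such that, for every $s>0$, with conditional probability at least $1-5e^{-s}$,*
$$T_m\ge\frac{\Gamma_m}{12(1+k/m)}-C_0\Big(\sqrt{k\min(k,m)\,s}+s\Big).$$

*Proof.* Consider a cell of either table, with count $N$, group size $r$ and mean $ru$. Its score decomposes as
$$g(N)=\big[rf(u)+f'(u)(N-ru)\big]+\big[\rho(N)-\mathbb E\rho(N)\big]+\big[\mathbb Eg(N)-rf(u)\big].\tag{4}$$

*The third bracket.* In the $Z$ table the count is binomial, so this bracket vanishes by (3). In the $Y$ table it is nonpositive, by (A), (2) and (3). Since the $Y$ table is subtracted, these terms make a nonnegative contribution to $T_m$.

*The second bracket.* Each table has at most $k$ groups, and the values of $u$ in a group sum to one. Hence $\sum\min(1,mu)\le\nu:=k\min(k,m)$ over each table.

Fix a table and $a\in\{1,2\}$, and let $\Sigma$ be the sum of $\rho_a(N)-\mathbb E\rho_a(N)$ over its cells. By (B) and Lemma 2, $\log\mathbb Ee^{t\Sigma}\le C\nu t^2$ for $|t|\le c_1$. So each of $\Sigma$ and $-\Sigma$ exceeds $C(\sqrt{\nu s}+s)$ with probability at most $e^{-s}$. We need one tail of each of four such sums. With probability at least $1-4e^{-s}$, their total contribution to $T_m$ is at least $-C(\sqrt{\nu s}+s)$.

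*The first bracket.* Both tables contain the same observations, and the derivative of $f(u)-uf'(u)$ is $-uf''(u)$. The contribution to $T_m$ is therefore $\sum_iA_i$, summed over the core, where
$$A_i=f'(q_i(X^i))-f'(\bar q_i(X^i))-\sum_x\int_{\bar q_i(x)}^{q_i(x)}uf''(u)\,du .$$
The $A_i$ are independent. Abbreviate $q=q_i(x)$ and $\bar q=\bar q_i(x)$. From $\log v\le v-1$,
$$
\begin{aligned}
\log\mathbb Ee^{-A_i/2}
&\le\sum_x\Big[q\big(e^{(f'(\bar q)-f'(q))/2}-1\big)+\frac12\int_{\bar q}^quf''(u)\,du\Big]\\
&=-\frac12\sum_x\int_{\bar q}^q\Big(qe^{(f'(u)-f'(q))/2}-u\Big)f''(u)\,du .
\end{aligned}
$$
Because $f''(u)\le1/u$, the expression in parentheses is at least $\sqrt{qu}-u\ge0$ when $u\le q$. It is at most $\sqrt{qu}-u\le0$ when $u\ge q$. Between $q$ and $\bar q$ we have $f''\ge1/(q+\bar q+2/m)$. Also
$$\int_{\bar q}^q(\sqrt{qu}-u)\,du=\frac16(\sqrt q-\sqrt{\bar q})^2(q+2\sqrt{q\bar q}+3\bar q)\ge\frac{(q-\bar q)^2}6 .$$
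These facts and the Cauchy–Schwarz inequality give
$$\log\mathbb Ee^{-A_i/2}\le-\frac1{12}\sum_x\frac{(q-\bar q)^2}{q+\bar q+2/m}\le-\frac{\|q_i-\bar q_i\|_1^2}{24(1+k/m)}.$$
By Markov's inequality, $\sum_iA_i\ge\Gamma_m/\{12(1+k/m)\}-2s$ with probability at least $1-e^{-s}$. Adding the three contributions proves the lemma. ∎

#### 6.1.2 Proof of Theorem 1

Apply Lemma 3 with $m=m_t$ and $s=\ell+t$. Since $5\sum_{t\ge0}e^{-t}<8$, with probability at least $1-8e^{-\ell}$,
$$T_{m_t}\ge\frac{\Gamma_{m_t}}{12(1+k/m_t)}-\vartheta_t\qquad\text{for all }t\le J.\tag{5}$$
In particular $-T_{m_t}\le\vartheta_t$ for all $t$, which is the first conclusion.

For the second, suppose that $\tau(X;Z\mid Y)\ge\varepsilon$ and $n\ge\overline C\phi(k,\varepsilon,\ell)$, with $\overline C$ large. Let $n_y$ be the number of observations in the full sample with $Y^i=y$, and define
$$D=\sum_{y:\,n_y>0}\frac1{n_y}\sum_{i,i':\,Y^i=Y^{i'}=y}\|q_i-q_{i'}\|_1 .$$

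*Step 1: $D$ is large.* Let $\omega_y\le2$ be the expectation of $\|q_i-q_{i'}\|_1$ for $i\ne i'$, given $Y^i=Y^{i'}=y$. Conditional independence gives $q_i=p(\cdot\mid Y^i,Z^i)$ and $\mathbb E[q_{i'}\mid Y^{i'}=y]=p(\cdot\mid Y=y)$. Jensen's inequality then yields
$$\sum_yp(y)\omega_y\ge\mathbb E\|p(\cdot\mid Y,Z)-p(\cdot\mid Y)\|_1=\tau(X;Z\mid Y).$$
Hence $\mathbb ED=\mathbb E\sum_y(n_y-1)_+\omega_y\ge\varepsilon n-2k\ge3\varepsilon n/4$.

Consider a group of size $r\ge1$ whose sum over ordered pairs is $P\le2r^2$. Adding an observation changes its term in $D$ by $(2P'-P/r)/(r+1)$ for some $0\le P'\le2r$. This change lies in $[-2,4]$, and it is zero for an empty group. Replacing one observation therefore changes $D$ by at most $6$. McDiarmid's inequality gives
$$\mathbb P(D<\varepsilon n/2)\le e^{-\varepsilon^2n/288}\le e^{-\ell}.\tag{6}$$

*Step 2: the cores account for $D$.* We claim that
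$$D\le8km_*+8\sum_{t=0}^J\sqrt{km_t\Gamma_{m_t}}.\tag{7}$$
Let the level $t(i)$ be the smallest $t$ such that $i$ lies in the $m_t$-core, with $t(i)=\infty$ if there is none. By (1) and $n\le km_0$, at most $4km_t$ observations have level $t$, and at most $2km_*$ have infinite level. By symmetry,
$$D\le2\sum_i\frac1{n_{Y^i}}\sum_{i':\,Y^{i'}=Y^i,\ t(i')\le t(i)}\|q_i-q_{i'}\|_1 .$$
The indices $i$ of infinite level contribute at most $8km_*$.

Fix a finite $t$, and let $e_i=\|q_i-\bar q_i\|_1$, computed in the $m_t$-core. Let $\bar e_i$ be the average of $e_{i'}$ over the members of that core with $Y^{i'}=Y^i$. If $t(i)=t$, the triangle inequality bounds the normalized inner sum by $e_i+\bar e_i$. Over the core, $\sum\bar e_i^2\le\sum e_i^2=\Gamma_{m_t}$. By Cauchy–Schwarz, level $t$ contributes at most $4\sqrt{4km_t\Gamma_{m_t}}$. This proves (7).

*Step 3: some core detects the signal.* Suppose that (5) holds and that $Z$ does not beat $Y$. Then $\Gamma_{m_t}\le24(1+k/m_t)\vartheta_t$ for all $t$. Put $v_t=km_t$. Since $n\ge km_*$, we have $k\sqrt\ell\le v_t\le2^{1-t}n$. Using $\ell+t\le(1+t)\ell$,
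$$
km_t\Gamma_{m_t}\le24(v_t+k^2)\vartheta_t
\le C(1+t)\Big(v_tk\sqrt\ell+k^2\sqrt{v_t\ell}+v_t\ell+k^2\ell\Big).
$$
The last term in parentheses is at most the first. Therefore
$$km_t\Gamma_{m_t}\le C(1+t)2^{-t/2}\Psi,\qquad\Psi=nk\sqrt\ell+k^2\sqrt{n\ell}+n\ell .$$
Also $km_*\le3k\sqrt\ell\le3\sqrt\Psi$. Summing in (7) gives $D\le C\sqrt\Psi$, with $C$ independent of $\overline C$.

The assumption on $n$ implies $\Psi\le3\varepsilon^2n^2/\overline C$. So $D<\varepsilon n/2$ once $\overline C$ is large enough, and by (6) this has probability at most $e^{-\ell}$. ∎

### 6.2 Markov forests

#### 6.2.1 Lower bound

We prove Theorem 2. Suppose that some estimator has error probability at most $\delta$ with $n$ observations. Divide the variables into $d'=\lfloor d/3\rfloor$ independent blocks of three, and make any remaining variables constant.

Each construction below gives laws $Q_0,\ldots,Q_{d'}$ for the data and distinct graphs $F_0,\ldots,F_{d'}$. Under $Q_j$ the estimator returns $F_j$ with probability at least $1-2\delta$. For some $j\ge1$, it then returns $F_j$ under $Q_0$ with probability at most $2\delta/d'$. By data processing,
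$$\max_j\mathrm{KL}(Q_j\|Q_0)\ge0.8\log\frac{d'}{2\delta}-\log2\ge c_2L\tag{8}$$
for a constant $c_2>0$. The last step uses $d'/(2\delta)\ge\max\{5,d/(10\delta)\}$.

*The term $L/\varepsilon^2$.* Under $Q_0$, let each block contain two independent fair signs and a constant. Under $Q_j$, give the signs in block $j$ correlation $\varepsilon$. This creates one edge, of strength $\varepsilon$, and $\mathrm{KL}(Q_j\|Q_0)\le n\varepsilon^2$. Hence
$$n\ge c_2L/\varepsilon^2.\tag{9}$$
This proves the theorem for $k\le3$. Take $\varepsilon_0=\min\{1/10,\sqrt{c_2/8}\}$, so that $n\ge8L$ from now on.

*A random chain.* For $k\ge4$, put $h=\lfloor k/4\rfloor$, $K=h^2$ and $\eta=5\varepsilon\le1/2$. Let $\pi$ be either $0$ or $n/K$, the second choice being allowed only when $n\le K/4$. Independently for each block and each cell of $[h]^2$, draw a pair $(w,\sigma)$ as follows:

- with probability $\pi$ the cell is *heavy*, with $w=1/n$ and $\sigma=0$;
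- otherwise it is *light*, with $w=1/K$ and $\sigma$ a fair sign.

Given these parameters, draw $(W,B)\in[h]^2$ and signs $R,S,U,V$ with probability proportional to
$$w_{WB}\,(1+\eta\,\sigma_{WB}\,SV).\tag{10}$$
The three variables of the block are
$$X=(W,S),\qquad Y=(B,R,U),\qquad Z=(B,R,V).$$
Each has at most $k$ values. Since $U$ is an independent fair sign, they form the chain $X-Z-Y$. Replacing $SV$ by $SU$ in (10) gives the chain $X-Y-Z$. Hypothesis $0$ uses the first chain in every block, and hypothesis $j$ switches block $j$ to the second.

Call a block *good* if it has at most $2n$ heavy cells. This fails with probability at most $e^{-n/3}$. In a good block the light cells have total weight at least $1/2$ and the heavy cells at most $2$. The light cells therefore have probability at least $1/5$.

We check the strengths in a good block of the first type; the second type is symmetric. Conditioning on a variable outside the block has no effect.

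- The variables $Y$ and $Z$ share the fair sign $R$, which is independent of $X$. Their $R$ coordinates always agree, whereas under the conditional product law they agree with probability $1/2$. So the edge $\{Y,Z\}$ has strength at least $1$.
- The function $\sigma_{WB}SV$ of $(X,Z)$ is bounded by one and has mean at least $\eta/5=\varepsilon$. Its mean is zero under the product of the marginals of $X$ and $Z$, with or without conditioning on $Y$, because $V$ is fair given $(B,R,U)$. So the edge $\{X,Z\}$ has strength at least $\varepsilon$.

*Poissonization.* Give each block a Poisson number of observations, with mean $4n$ times its total weight. Let $Q_j$ be the law of these data under hypothesis $j$, averaged over the parameters. A good block has Poisson mean at least $2n$, so it receives fewer than $n$ observations with probability at most $e^{-n/4}$.

Thus all blocks are good and have at least $n$ observations, except with probability at most $2de^{-n/4}\le\delta$. Joining the first $n$ observations of each block then gives a sample from a member of $\mathcal F(d,k,\varepsilon)$. So (8) applies.

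*The divergence.* Under each $Q_j$, the data in different cells and blocks are independent. It suffices to study one cell of the switched block. Put $\mu=4n/K$. Under both hypotheses the cell has count $N$ with probability $\alpha_N+\beta_N$, where
$$\alpha_N=\pi e^{-4}\frac{4^N}{N!},\qquad\beta_N=(1-\pi)e^{-\mu}\frac{\mu^N}{N!}.$$
Let $\gamma_N=\beta_N/(\alpha_N+\beta_N)$, and let $\xi,\zeta\in\{\pm1\}^N$ list the observed products $SV$ and $SU$. Given $N$, the density of all the signs relative to the uniform law is $M(\xi)$ for the first chain and $M(\zeta)$ for the second, where
$$M(\xi)=1-\gamma_N+\frac{\gamma_N}2\Big\{\prod_{l\le N}(1+\eta\xi_l)+\prod_{l\le N}(1-\eta\xi_l)\Big\}.$$

Write $\mathbb E_0$ for expectation under the uniform law, under which $\xi$ and $\zeta$ are independent. The divergence given $N$ is
$$\mathbb E_0\Big[M(\zeta)\log\frac{M(\zeta)}{M(\xi)}\Big]=\mathbb E_0[(M-1)\log M]\le\mathbb E_0\frac{(M-1)^2}{\min(1,M)} .$$
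The arithmetic–geometric mean inequality gives $M\ge(1-\eta^2)^{N/2}\ge e^{-N\eta^2}$. Moreover,
$$\mathbb E_0(M-1)^2=\gamma_N^2\sum_{l\ge2,\ l\text{ even}}\binom Nl\eta^{2l}\le\gamma_N^2\binom N2\eta^4e^{N\eta^2}.$$
Let $\gamma_*=\sup_{N\ge2}\gamma_N$. Summing over $N$ and over the $K$ cells shows that, when $\mu\eta^2\le1$,
$$\mathrm{KL}(Q_j\|Q_0)\le K\gamma_*\eta^4\sum_N\beta_N\binom N2e^{2N\eta^2}\le CK\gamma_*\eta^4\mu^2\le C\gamma_*\frac{n^2\varepsilon^4}K .\tag{11}$$

*The remaining two terms.* First take $\pi=0$, so that $\gamma_*=1$. If $\mu\eta^2\le1$, then (8) and (11) give
$$n^2\varepsilon^4\gtrsim KL.\tag{12}$$
If $\mu\eta^2>1$, then $n\varepsilon^2\gtrsim K$, and (12) follows from (9).

Next suppose that $n\le K/4$, and take $\pi=n/K$. Then $\mu=4\pi\le1$, and for $N\ge2$ we have $\gamma_N\le\beta_N/\alpha_N\le e^4\pi^{N-1}\le e^4\pi$. Now (8) and (11) give
$$n^3\varepsilon^4\gtrsim K^2L.\tag{13}$$
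If $n>K/4$, then (13) follows from (12). Since $K\asymp k^2$, inequalities (9), (12) and (13) prove Theorem 2. ∎

#### 6.2.2 Upper bound

We prove Theorem 3. There are at most $d^3$ ordered triples of distinct indices $(a,b,c)$ with $a\in[d]$ and $b,c\in\{0,\ldots,d\}$. Also $9d^3e^{-3L}\le\delta$ and $\phi(k,\varepsilon,3L)\le3\phi(k,\varepsilon,L)$. By Theorem 1, with probability at least $1-\delta$, every triple with $X_a\perp X_c\mid X_b$ satisfies both of the following:

(i) $c\not\succ_a b$;

(ii) $b\succ_a c$, provided that $\tau(X_a;X_b\mid X_c)\ge\varepsilon$ and $n\ge3\overline C\phi(k,\varepsilon,L)$.

Suppose that $a$ and $b$ are not adjacent. Take $c$ in the interior of the path between them, or $c=0$ if there is no path. Then $X_a\perp X_b\mid X_c$. By (i), $b\not\succ_ac$ and $a\not\succ_bc$, so $\{a,b\}\notin\hat F$.

Suppose instead that $\{a,b\}$ is an edge of strength at least $\varepsilon$. For every other $c$, either $X_a\perp X_c\mid X_b$ or $X_b\perp X_c\mid X_a$. By (ii), $b\succ_ac$ or $a\succ_bc$, so $\{a,b\}\in\hat F$. ∎

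### 6.3 Poly-forests

#### 6.3.1 Lower bound for orientation

We prove Theorem 5. Inequality (9) still holds, and it settles $k<8$. For $k\ge8$, let $h=\lfloor k/8\rfloor$ and $K=h^3$. In each block take $(W,W',B)$ uniform on $[h]^3$ and independent fair signs $R,R',S,U,V$. Set
$$X=(W,S,R),\qquad Y=(W',U,R'),\qquad Z=(B,V,R,R').$$
This law is Markov to $X\leftarrow Z\to Y$. The shared signs $R$ and $R'$ give both edges strength at least $1$.

Under hypothesis $j$, multiply the probabilities in block $j$ by $1+\varepsilon\sigma_{WW'B}SUV$, with independent fair signs $\sigma$. Then $X\perp Y$ still holds, so the block is Markov to $X\to Z\leftarrow Y$. Both edges still have strength at least $1$, and $\tau(X;Y\mid Z)=\varepsilon$.

Poissonize as in Section 6.2.1, with $\pi=0$ and $\eta=\varepsilon$, and let $\xi$ list the products $SUV$. The divergence in a cell given its count is $\mathbb E_0[M\log M]\le\mathbb E_0(M-1)^2$. So (11) holds with $\gamma_*=1$, and (12) follows as before, now with $K\asymp k^3$. ∎

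#### 6.3.2 Upper bound for the skeleton

We prove Theorem 4 on the event where (i) and (ii) of Section 6.2.2 hold. Two nodes of a poly-forest are joined by at most one path. By d-separation, they are independent if there is no path or if the path contains a collider. They are conditionally independent given any interior non-collider of the path.

Suppose that $a$ and $b$ are not adjacent. If $X_a\perp X_b$, then $b\not\succ_a0$ by (i), and the pair is excluded. Otherwise they are joined by a path without colliders. Let $c$ be the neighbor of $a$ on this path. Then $c\succ_a0$ by (ii). Since $X_a\perp X_b\mid X_c$, property (i) gives $b\not\succ_ac$ and $a\not\succ_bc$. Thus $a$ discards $b$. By symmetry $b$ discards $a$, and the pair is excluded.

Now let $a\to b$ be an edge. By (ii), $b\succ_a0$ and $a\succ_b0$. We show that no $c$ makes $a$ discard $b$. If $X_c\perp X_a$, then $c\not\succ_a0$ by (i). Otherwise a path without colliders joins $a$ to $c$, and there are two cases.

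- If the path passes through $b$, then $X_a\perp X_c\mid X_b$, and (ii) gives $b\succ_ac$.
- If it does not, then the path from $b$ to $c$ begins with $b\leftarrow a$, so $a$ is a non-collider on it. Then $X_b\perp X_c\mid X_a$, and (ii) gives $a\succ_bc$.

Hence $\{a,b\}\in\tilde F$. ∎

## Appendix

### Proof of Lemma 2

Put $\lambda=ru$ and $j_0=\lfloor\lambda\rfloor$. Let $\rho_1$ and $\rho_2$ vanish at $j_0$, with increments equal to the positive and negative parts of $\Delta g(j)-f'(u)$. They are nondecreasing, $\rho=\rho(j_0)+\rho_1-\rho_2$, and
$$|\rho_a(N)|\le\Omega:=\sum_{\min(N,j_0)\le j<\max(N,j_0)}|\Delta g(j)-f'(u)| .$$
For $|t|\le c_1$, the exponential series gives
$$\log\mathbb Ee^{t(\rho_a(N)-\mathbb E\rho_a(N))}\le\mathbb E\big[e^{t\rho_a(N)}-1-t\rho_a(N)\big]\le(t/c_1)^2\,\mathbb E[e^{c_1\Omega}-1].$$
It therefore suffices to find $c_1\in(0,1/2]$ such that
$$\mathbb E[e^{c_1\Omega}-1]\le C\min(1,mu).\tag{14}$$

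*Two bounds on the increments.* Let $N'\sim\mathrm{Bin}(r-1,u)$. Then
$$\mathbb E(N'-j_0)^2\le1+\lambda,\qquad\mathbb E\frac1{N'+1}\le\min\Big(1,\frac1\lambda\Big)\le\frac2{1+\lambda},\qquad j_0+1\ge\frac{1+\lambda}2 .$$
The harmonic numbers $H_j$, with $H_0=0$, satisfy
$$|H_j-H_l|\le2\Big|\log\frac{j+1}{l+1}\Big|\le\frac{2|j-l|}{\sqrt{(j+1)(l+1)}} .$$
By Cauchy–Schwarz, $\mathbb E|H_{N'}-H_{j_0}|\le4/\sqrt{1+\lambda}$.

By (2), $|\Delta g(j)-\Delta g(l)|$ is at most $|H_j-H_l|$, and it is also at most $(m/r)|j-l|$. Since $f'(u)=\mathbb E\Delta g(N')$ by (3), we obtain
$$|\Delta g(j)-f'(u)|\le|H_j-H_{j_0}|+\frac4{\sqrt{1+\lambda}},\tag{15}$$
$$\Omega\le\frac mr\,|N-j_0|\Big(|N-j_0|+\sqrt{1+\lambda}\Big).\tag{16}$$

*The case $\lambda<1$.* Here $j_0=0$, and $\Omega=0$ when $N=0$. When $N=j\ge1$, inequalities (15) and (16) give $\Omega\le j(\log j+5)$ and $\Omega\le3j^2m/r$. Also $\mathbb P(N=j)\le\lambda^j/j!\le\lambda/j!$. For any $c_1\le1/2$,
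$$\mathbb E[e^{c_1\Omega}-1]\le\mathbb E[\Omega e^{\Omega/2}]\le\frac{3m\lambda}r\sum_{j\ge1}\frac{j^2e^{j(\log j+5)/2}}{j!}\le Cmu .$$
Since $mu\le\lambda<1$, this proves (14).

*The case $\lambda\ge1$.* Let $\psi=N\log(N/\lambda)-N+\lambda$. Chernoff's bound for the two tails gives $\mathbb P(\psi>s)\le2e^{-s}$. We claim that $\Omega\le C(1+\psi)$. This is trivial when $N=j_0$.

If $N<j_0$, then $\psi\ge(\lambda-N)^2/(2\lambda)$ and $j_0\ge\lambda/2$. Hence
$$\sum_{j=N}^{j_0-1}(H_{j_0}-H_j)=\sum_{l=N+1}^{j_0}\frac{l-N}l\le\frac{(j_0-N)^2}{j_0}\le4\psi,$$
and (15) gives $\Omega\le4\psi+4\sqrt{2\psi}$.

If $N>j_0$, write $j_1=j_0+1$ and $v=N-j_1$. For $v=0$, (15) gives $\Omega\le4$. For $v\ge1$, we have $N-j_0\le2v$ and $\lambda<j_1\le1+\lambda$, so
$$\Omega\le4v\log(N/j_1)+8v/\sqrt{j_1}.$$
By concavity of the logarithm,
$$\psi\ge\int_{j_1}^N\log(s/j_1)\,ds\ge\frac v2\log\frac N{j_1}\ge\frac{v^2}{2(j_1+v)} .$$
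Thus $v\log(N/j_1)\le2\psi$ and $v\le\sqrt{2\psi j_1}+2\psi$, which proves the claim.

It follows that $\mathbb Ee^{2c_1\Omega}\le C$ for a small enough universal $c_1$. In particular, the left side of (14) is at most $C$. Finally, $\mathbb E(N-\lambda)^4\le\lambda+3\lambda^2$, so (16) gives $(\mathbb E\Omega^2)^{1/2}\le Cm\lambda/r=Cmu$. Therefore
$$\mathbb E[e^{c_1\Omega}-1]\le c_1(\mathbb E\Omega^2)^{1/2}(\mathbb Ee^{2c_1\Omega})^{1/2}\le Cmu .$$
This establishes (14). ∎
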